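# Comparing all thresholds of a CV-plot under serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CV-plot shows the empirical coefficient of variation of the excesses over a moving threshold. Its error limits come from independent exponential samples, yet it is applied to time series whose extremes cluster. We ask which conclusions involving several thresholds survive. The series is β-mixing, satisfies standard conditions on its clusters, and has extreme value index $0\le\xi<1/4$. The thresholds are intermediate, and their numbers of exceedances have bounded ratio. After division by one estimated standard deviation, independent exponential data are asymptotically least favourable for symmetric limits imposed simultaneously on the errors of the plot and on all their pairwise differences. This fails for every $\xi<0$. An analogous result holds for the Hill plot for every $\xi>0$.

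The proof rests on a new Gaussian inequality. Among centred Gaussian processes with the variance of Brownian motion and nonnegatively correlated increments, Brownian motion is the least likely to satisfy any family of symmetric bounds on its increments. Sums of squares over thresholds have no such protection. Even after its variance is corrected, the 5% test of exponentiality with five thresholds has a worst-case asymptotic size of about 9%.

## 1 Introduction

By the theorem of Balkema and de Haan (1974) and Pickands (1975), excesses over a high threshold are approximately generalized Pareto whenever the distribution lies in a domain of attraction. The shape parameter $\xi$ separates short tails ($\xi<0$), tails of exponential type ($\xi=0$) and polynomial tails ($\xi>0$). The point where the approximation begins is unknown, so a statistic is usually plotted against the threshold and inspected for stability; see Belzile and Davison (2026).

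Castillo, Daoudi and Lockhart (2014) proposed to plot the residual coefficient of variation. For independent exponential data they showed that this *CV-plot* is asymptotically a Brownian motion in a suitable time scale, and they derived tests $T_m$ that combine $m+1$ thresholds. Castillo and Padilla (2016) extended the theory to generalized Pareto samples. Both papers apply it to daily exchange rates, whose extremes tend to cluster.

Clustering changes the variance of the plot, and one estimated constant corrects for that. It also changes the correlation between thresholds, through an unknown measure. The objective of this paper is to decide when this second effect may be ignored.

We work with intermediate thresholds in a window of fixed ratio, under conditions (A1)–(A4) below. For $0\le\xi<1/4$ we prove that Brownian critical points remain asymptotically valid for simultaneous two-sided limits on the errors of the plot and on their differences at any two thresholds. This covers confidence bands and, when the bias is negligible, the range of the plot and selection rules of the type of Lepski (1990) and Drees and Kaufmann (1998). The conclusion fails for $\xi<0$, and it fails for $T_m$.

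Gaussian limits for tail statistics of mixing series are well established; see Hsing (1991), Drees (2000, 2003), Drees and Rootzén (2010) and Kulik, Soulier and Wintenberger (2019). These works contain the variance inflation of the Hill estimator and the blocking method used here. Their limit processes depend on the clusters, so they do not supply fixed critical points across thresholds. Wadsworth (2016) compares thresholds through the asymptotically independent increments of likelihood estimators, a property that clustering in general destroys.

The inequality of Slepian (1962) handles one-sided limits on the values of a process. Theorem 4 of Royen (2015), the closest result that we know, handles two-sided limits when the reference correlation matrix has an M-matrix as its inverse. Together with Proposition 3 below, it would cover a band around the plot. It does not cover all pairwise differences, whose covariance matrix is singular, and Example 8 shows that larger correlations do not suffice for them. We combine the method of Royen (2014) with a classical property of electrical networks.

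Section 2 derives the limit of the CV-plot for a time series, and Section 3 proves the Gaussian inequality. Section 4 gives the main result, explicit critical points and the version for the Hill plot. Section 5 studies the worst-case size of $T_m$.

## 2 The residual coefficient of variation of a time series

Let $(X_i)$ be strictly stationary with continuous distribution function $F$. Write $CV(t)$ for the coefficient of variation of $X_0-t$ given $X_0>t$, and $cv(t)$ for the same quantity under the empirical distribution of $X_1,\dots,X_n$.

Put $U_i=1-F(X_i)$ and $Q(u)=F^{-1}(1-u)$. Let $k=k_n\to\infty$ be integers with $p=k/n\to0$, and put $V_i=U_i/p$. The following conditions are assumed.

**(A1)** $F$ is in the maximum domain of attraction with index $\xi<1/4$.

**(A2)** For all $j\ge1$ and $x,y>0$, the limit $\Lambda_j(x,y)=\lim_{u\to0}u^{-1}\Pr\{U_0\le ux,\ U_j\le uy\}$ exists.

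**(A3)** The series is β-mixing, and there are positive integers $l=l_n$ and $r=r_n$ with $l/r\to0$, $rp\to0$ and $n\beta(l)/r\to0$.

**(A4)** For some $\eta$ with $\max(2\xi,0)<\eta<1/2$, the function $w(x)=(2/x)^\eta1_{(0,2]}(x)$ satisfies
$$\epsilon_L=\limsup_n\ p^{-1}\sum_{L<j\le r}E\,w(V_0)w(V_j)\longrightarrow0\qquad(L\to\infty).$$

Conditions (A3) and (A4) hold for series with a finite range of dependence. Kulik, Soulier and Wintenberger (2019) verify conditions of this type for a class of Markov models that includes autoregressive and threshold ARCH series.

Set $\Lambda_0(x,y)=x\wedge y$ and $\Lambda_{-j}(x,y)=\Lambda_j(y,x)$. Each $\Lambda_j$ defines a measure on $(0,\infty)^2$ whose marginals are at most Lebesgue measure. If $f_n\to f$ and $g_n\to g$ in $L^2(0,2]$, then
$$p^{-1}Ef_n(V_0)g_n(V_j)\to\int f(x)g(y)\,d\Lambda_j.\tag{1}$$
Indeed, this holds for fixed step functions, and both bilinear forms have norm at most one.

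Let $\Gamma=\sum_{j\in\mathbb Z}\Lambda_j$ and $\Gamma(f,g)=\int f(x)g(y)\,d\Gamma$. By (1) and (A4), $\Gamma(w,w)<\infty$. The measure $\Gamma$ is symmetric and homogeneous of degree one, and it gives no mass to horizontal or vertical lines. Let $\nu$ be the image of its restriction to $(0,1]^2$ under $(x\wedge y)/(x\vee y)$. Symmetry and homogeneity give
$$\Gamma(f,g)=\frac12\int_{(0,1]}\int_0^\infty\{f(\lambda x)g(x)+f(x)g(\lambda x)\}\,dx\,\nu(d\lambda).\tag{2}$$
The total mass of $\nu$ is $\sigma^2=1+2\sum_{j\ge1}\Lambda_j(1,1)$. For independent data, $\nu$ is the unit mass at $1$.

Cut the sample into $\lfloor n/r\rfloor$ consecutive blocks $I$ of length $r$ and a remainder. Define
$$S_I(f)=\sum_{i\in I}f(V_i),\qquad \|f\|_n^2=\frac1k\sum_IS_I(f)^2,\qquad G_n(f)=\frac1{\sqrt k}\sum_{i=1}^n\{f(V_i)-Ef(V_i)\}.$$
The first result is of a standard kind. We prove it in the form needed here.

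**Proposition 1.** *Let $f_n\to f$ in $L^2$, with $|f_n|$ and $|f|$ bounded by a fixed multiple of $w$. The process $G_n(f_n1_{(0,s)})$, $0\le s\le2$, converges weakly in the uniform norm to a continuous process $G(f1_{(0,s)})$, where $G$ is centred Gaussian with covariance $\Gamma$. The convergence is joint for finitely many such sequences. Moreover, $\|f\|_n^2\to\Gamma(f,f)$ in probability.*

**Proof.** We may suppose that $|f_n|,|f|\le w$. Write $S$ for the sum over the first block and $w_i=w(V_i)$. Separating lags at most $L$ from larger lags gives, uniformly in $|h|\le w$,
$$(rp)^{-1}ES(h)^2\le(2L+1)\int h^2+2\epsilon_L+o(1).\tag{3}$$
The same separation gives $E\,w_iS(w)\le Cp$ for $i\le r$ and large $n$. With (1), it also gives $(rp)^{-1}ES(f_n)^2\to\Gamma(f,f)$. Note that $\{ES(w)\}^2=o(rp)$.

For $R,M>0$ we have $w_i^21_{\{S(w)>M\}}\le w_i^21_{\{w_i>R\}}+Rw_iS(w)/M$. Using $2w_iw_j\le w_i^2+w_j^2$ for lags at most $L$, we get
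$$\frac{E\,S(w)^21_{\{S(w)>M\}}}{rp}\le(2L+1)\Big(\int_{w>R}w^2+\frac{CR}M\Big)+2\epsilon_L+o(1).$$
Letting $n,M,R,L$ tend to infinity in that order yields
$$\lim_{M\to\infty}\limsup_n\,(rp)^{-1}E\,S(w)^21_{\{S(w)>M\}}=0.\tag{4}$$

By the coupling of Berbee (1979), at most $n/r$ blocks separated by gaps of length at least $l$ can be replaced by independent copies, except with probability $n\beta(l)/r\to0$. The remainder of the sample contributes $O_p(rp/\sqrt k)$ to $G_n$. After coupling, the last $l$ observations of the blocks contribute a variance $O(l/r)$. The other parts of the blocks satisfy Lindeberg's condition by (4). Hence $G_n(f_n)\to N(0,\Gamma(f,f))$, and linearity gives all finite-dimensional limits.

For the remaining claims, treat the odd and the even blocks separately, as independent. The sum $k^{-1}\sum_IS_I(f)^21_{\{S_I(w)\le M\}}$ has variance $O(M^2/k)$. Together with (4), this proves the convergence of $\|f\|_n^2$.

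For tightness we use Theorem 2.11.9 of van der Vaart and Wellner (1996), with the independent processes $k^{-1/2}S_I(f_n1_{(0,s)})$. It has three requirements.

- The supremum norms satisfy a Lindeberg condition. This follows from (4).
- The summed mean squares of increments over intervals of length $\delta_n\to0$ tend uniformly to zero. This follows from (3).
- The index set splits into $N_n(\epsilon)$ cells, each with summed mean square oscillation at most $\epsilon^2$, where $\int_0^{\delta_n}\sqrt{\log N_n(\epsilon)}\,d\epsilon\to0$. On an interval $A$, that oscillation is at most $(rp)^{-1}E\,S(w1_A)S(w)$. This is a nonatomic measure in $A$ of bounded mass, so $O(\epsilon^{-2})$ cells suffice.

The tight Gaussian limit is continuous in mean square, and therefore has continuous paths. ∎

Fix $\kappa>1$. For $1\le\tau\le\kappa$, let
$$t_n(\tau)=X_{(n-\lfloor k/\tau\rfloor)},\qquad Y_n(\tau)=\sqrt k\,\{cv(t_n(\tau))-CV(t_n(\tau))\}.$$
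The parameter $\tau$ is the Brownian time scale of Castillo, Daoudi and Lockhart.

At a law with first two moments $m_1,m_2$, the coefficient of variation has the scale-invariant influence function
$$\Psi(e;m_1,m_2)=\frac{e^2-2(m_2/m_1)e+m_2}{2m_1\sqrt{m_2-m_1^2}}.$$
Let $\hat m_1,\hat m_2$ be the sample moments of the excesses over $t=t_n(1)$, and put
$$\hat v=\frac1k\sum_I\Big(\sum_{i\in I}\Psi(X_i-t;\hat m_1,\hat m_2)1_{\{X_i>t\}}\Big)^2,\qquad\hat\sigma^2=\frac1k\sum_I\Big(\sum_{i\in I}1_{\{X_i>t\}}\Big)^2.$$
Finally, let $c_\xi=(1-2\xi)^{-1/2}$ and
$$g(z)=D\{3(1-\xi)(1-2\xi)z^2-2(1-4\xi)z\},\qquad D=\frac{(1-\xi)^2}{(1-2\xi)^2(1-3\xi)(1-4\xi)}.$$
The function $g$ is convex, with $g(0)=0$ and $g(1)=D(1-\xi+6\xi^2)>0$.

**Theorem 2.** *Under (A1)–(A4), $Y_n$ converges weakly, in the uniform norm on $[1,\kappa]$, to a continuous centred Gaussian process $Y$ with covariance*
$$K(\tau,\tau')=\int\frac{K_0(\lambda\tau,\tau')+K_0(\tau,\lambda\tau')}{2\lambda}\,\nu(d\lambda).\tag{5}$$
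*Here $K_0$ is symmetric and $K_0(\tau,\tau')=\tau\,g((\tau'/\tau)^\xi)$ for $\tau\le\tau'$. Moreover, $\hat v\to v=K(1,1)$ and $\hat\sigma^2\to\sigma^2$ in probability.*

The covariance $K_0$ is that of the independent case, treated by Castillo and Padilla (2016).

**Proof.** Let $q(x)=(x^{-\xi}-1)/\xi$, read as $-\log x$ if $\xi=0$. By Theorem B.2.18 of de Haan and Ferreira (2006), there are $a_n>0$ such that $q_n(x)=\{Q(px)-Q(p)\}/a_n$ satisfies $\sup_{x\le2}x^{\eta/2}|q_n(x)-q(x)|\to0$. Since $x^{\eta/2}q(x)$ is bounded on $(0,2]$,
$$\sup_{x\le2}|q_n(x)^j-q(x)^j|/w(x)\to0,\qquad j=0,1,2.\tag{6}$$

For these $j$, put $\hat\mu_j(s)=k^{-1}\sum_iq_n(V_i)^j1_{\{V_i<s\}}$ and $\mu_j(s)=\int_0^sq_n^j$. With
$$\Phi(\mu,y)=\frac{\sqrt{\mu_0\mu_2-\mu_1^2}}{\mu_1-y\mu_0},$$
we have $cv(Q(ps))=\Phi(\hat\mu(s),q_n(s))$ and $CV(Q(ps))=\Phi(\mu(s),q_n(s))$. Proposition 1 applies to $\sqrt k\{\hat\mu_j(s)-\mu_j(s)\}=G_n(q_n^j1_{(0,s)})$.

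For $1/(2\kappa)\le s\le2$, the arguments of $\Phi$ converge uniformly to a compact curve near which $\Phi$ is smooth. Since $q(x)-q(s)=s^{-\xi}q(x/s)$, a first-order expansion gives the limit process $s^{-1}G(\psi(\cdot/s))$, where
$$\psi(x)=\Psi\Big(q(x);\frac1{1-\xi},\frac2{(1-\xi)(1-2\xi)}\Big)1_{(0,1)}(x).$$
Now $t_n(\tau)=Q(pV_{(\lfloor k/\tau\rfloor+1)})$. Because $\hat\mu_0(s)\to s$ uniformly, $V_{(\lfloor k/\tau\rfloor+1)}\to1/\tau$ uniformly in probability. Hence $Y_n$ converges to $Y(\tau)=\tau G(\psi(\tau\,\cdot))$. Formula (2) gives (5) with
$$K_0(\tau,\tau')=\tau\int_0^1\psi(x)\psi(x\tau/\tau')\,dx,\qquad\tau\le\tau'.$$

For $\xi\ne0$ and $0<x<1$, substitution gives
$$\psi(x)=\frac{c_\xi(1-\xi)}{2\xi^2}\{1+\xi-2(1-\xi)x^{-\xi}+(1-\xi)(1-2\xi)x^{-2\xi}\},$$
$$\int_0^1\psi(x)x^z\,dx=\frac{c_\xi(1-\xi)\,z(z-\xi)}{(z+1)(z+1-\xi)(z+1-2\xi)}.$$
The values $z=0,-\xi,-2\xi$ give the stated $K_0$. For $\xi=0$, $\psi$ is the second Laguerre polynomial in $-\log x$. It has norm one and is orthogonal to $1$ and $\log x$. Thus $K_0(\tau,\tau')=\tau$, again as stated.

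Finally, $\hat v=\|\hat\psi\|_n^2$, where $\hat\psi$ is a quadratic polynomial in $q_n$ restricted to $(0,V_{(k+1)})$. Its coefficients converge in probability to those of $\psi$ as a polynomial in $q$. By (6), for each $\delta\in(0,1/2)$, with probability tending to one,
$$|\hat\psi-\psi|\le h_\delta=\delta w+C1_{[1-\delta,1+\delta]},$$
with $C$ independent of $\delta$. On this event $|\hat v^{1/2}-\|\psi\|_n|\le\|h_\delta\|_n$. By Proposition 1, $\|\psi\|_n^2\to v$ and $\|h_\delta\|_n^2\to\Gamma(h_\delta,h_\delta)$. The last quantity tends to zero with $\delta$, by dominated convergence. The same argument with $1_{(0,1)}$ in place of $\psi$ treats $\hat\sigma^2$. ∎

Since $K$ is homogeneous of degree one, $Y$ extends to $[0,\infty)$ with $Y(0)=0$ and $\operatorname{Var}Y(\tau)=v\tau$. The sign of $\xi$ enters in the next result.

**Proposition 3.** *If $0\le\xi<1/4$, then $v>0$ and the increments of $Y$ over any two intervals are nonnegatively correlated.*

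**Proof.** For $0<\tau<\tau'$ and $z=(\tau'/\tau)^\xi\ge1$,
$$\frac{\partial^2K_0}{\partial\tau\,\partial\tau'}=\frac{2D\xi(1-\xi)}{\tau'}\{3(1-2\xi)^2z^2-(1-4\xi)z\}\ge0,$$
because $(1-2\xi)^2\ge1-4\xi$. Let $Y_0$ have covariance $K_0$. As $K_0$ is continuous on $[0,\infty)^2$, increments of $Y_0$ over nonoverlapping intervals have nonnegative covariance. Splitting intervals extends this to any two intervals.

Write $Y(A)$ for the increment over an interval $A$. By (5),
$$E\,Y(A)Y(A')=\int\frac{E\,Y_0(\lambda A)Y_0(A')+E\,Y_0(A)Y_0(\lambda A')}{2\lambda}\,\nu(d\lambda)\ge0.$$
Also $v=\int g(\lambda^{-\xi})\,\nu(d\lambda)\ge g(1)\sigma^2>0$. ∎

**Example 4.** If $\xi=0$, then $v=\sigma^2$ and, for $\tau\le\tau'$,
$$K(\tau,\tau')=\frac12\int\{\tau+\min(\tau/\lambda,\tau')\}\,\nu(d\lambda)=\sum_{j\in\mathbb Z}\Lambda_j(\tau,\tau').\tag{7}$$
For instance, let $\zeta_i=\max_{1\le j\le L}a_j\varepsilon_{i-j}$, with independent unit Fréchet $\varepsilon_i$ and positive weights summing to one. Transform $\zeta_i$ increasingly to an exponential variable $X_i$. Then (A1)–(A4) hold. To first order a joint exceedance comes from one large innovation, so
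$$K(\tau,\tau')=\sum_{i,j\le L}\min(a_i\tau,a_j\tau').\tag{8}$$

## 3 Comparison with Brownian motion

The next statement is what the argument of Royen (2014) establishes; see also Latała and Matlak (2017) and Barthe (2017). We include a proof because singular matrices are needed.

**Proposition 5.** *Let $C_0,C_1$ be covariance matrices, let $C_u=(1-u)C_0+uC_1$, and let $Z^u\sim N(0,C_u)$. If every principal minor of $C_u$ is nonincreasing in $u\in[0,1]$, then for all $b_e\ge0$,*
$$\Pr\{|Z^1_e|\le b_e\text{ for all }e\}\ge\Pr\{|Z^0_e|\le b_e\text{ for all }e\}.$$

**Proof.** Let $R_u$ have coordinates $(Z^u_e)^2/2$, and let $\tilde R_u$ be the sum of three independent copies of $R_u$. Their Laplace transforms at $\theta\ge0$ are the powers $-1/2$ and $-3/2$ of
$$\det(I+\operatorname{diag}(\theta)C_u)=1+\sum_{J\ne\emptyset}\det(C_{u,J})\prod_{e\in J}\theta_e,$$
where $C_{u,J}$ is the principal submatrix indexed by $J$. Put $a_J(u)=-\frac d{du}\det C_{u,J}\ge0$. Differentiation in $u$ shows that
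$$E\phi(R_1)-E\phi(R_0)=\frac12\sum_{J\ne\emptyset}\int_0^1a_J(u)\,E\Big[\prod_{e\in J}(-\partial_e)\,\phi(\tilde R_u)\Big]du\tag{9}$$
when $\phi(x)=\exp(-\sum_e\theta_ex_e)$.

By linearity, (9) holds for $\phi(x)=\prod_eh_e(\exp(-x_e))$ with polynomials $h_e$. By approximation in $C^1[0,1]$, it holds for all continuously differentiable $h_e$. If the $h_e$ are nonnegative and nondecreasing, the right side is nonnegative. Now let the factors of $\phi$ decrease to the indicators of $[0,b_e^2/2]$. ∎

The second ingredient is a matrix form of the classical fact that a resistive network cannot amplify a current. Its proof is the determinantal form of Kirchhoff's formula; see Lyons and Peres (2016, Chapter 4).

**Proposition 6.** *Let $N$ be an $h\times d$ matrix of zeros and ones, of rank $h$, in which the ones of each row are consecutive. Let $W=\operatorname{diag}(\omega_1,\dots,\omega_d)$ with $\omega_i>0$, and let $H=N^\top(NWN^\top)^{-1}N$. Then*
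$$|H_{ij}|\le H_{ii}\quad\text{for all }i,j,\qquad\sum_i\omega_iH_{ii}=h.$$

**Proof.** Every square submatrix of $N$ has determinant $0$ or $\pm1$. To see this, replace each column but the first by its difference with the preceding one. Each row then has at most one $1$ and at most one $-1$. If some row has at most one nonzero entry, expand along it and use induction. Otherwise the columns sum to zero.

Let $n_i$ be column $i$ of $N$, and let $N_A$ consist of the columns in $A$. Compute the coefficient of $z$ in $\det(NWN^\top+z\,n_jn_i^\top)$ by the rank-one update formula, and again by the Cauchy–Binet formula. This gives
$$H_{ij}\det(NWN^\top)=\sum_{|A|=h-1}\det[n_i,N_A]\,\det[n_j,N_A]\prod_{a\in A}\omega_a.$$
The determinants on the right are $0$ or $\pm1$. Hence each term is bounded in absolute value by the corresponding term for $j=i$. Finally, $\operatorname{tr}(HW)=h$. ∎

From now on $B$ is a standard Brownian motion.

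**Theorem 7.** *Let $Z(\tau)$, $\tau\ge0$, be a centred Gaussian process with $\operatorname{Var}Z(\tau)=\tau$, whose increments over nonoverlapping intervals are nonnegatively correlated. For every countable set $\mathcal P\subset[0,\infty)^2$ and every function $b\ge0$ on $\mathcal P$,*
$$\Pr\{|Z(\tau')-Z(\tau)|\le b(\tau,\tau')\text{ on }\mathcal P\}\ge\Pr\{|B(\tau')-B(\tau)|\le b(\tau,\tau')\text{ on }\mathcal P\}.$$

**Proof.** It suffices to treat a finite $\mathcal P$ whose pairs satisfy $\tau<\tau'$. Let $0=\tau_0<\dots<\tau_d$ include all the times that occur. Let $M$ be the covariance matrix of the increments $Z(\tau_i)-Z(\tau_{i-1})$, and put $\omega_i=\tau_i-\tau_{i-1}$. Then $M_{ij}\ge0$ and
$$M_{ii}+2\sum_{j<i}M_{ij}=\operatorname{Var}Z(\tau_i)-\operatorname{Var}Z(\tau_{i-1})=\omega_i.\tag{10}$$

Let $C_0$ and $C_1$ be the covariance matrices of the differences indexed by $\mathcal P$, for $B$ and for $Z$. Fix a nonempty $J\subset\mathcal P$. Each difference is a sum of consecutive increments, so
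$$C_{u,J}=N\{(1-u)W+uM\}N^\top,$$
where $N$ has consecutive ones in each row. If the rows of $N$ are linearly dependent, this minor vanishes for all $u$. Otherwise Proposition 6 and (10) give
$$\operatorname{tr}(C_{0,J}^{-1}C_{1,J})=\sum_i\Big(H_{ii}M_{ii}+2\sum_{j<i}H_{ij}M_{ij}\Big)\le\sum_iH_{ii}\,\omega_i=|J|.$$

Let $\gamma_i\ge0$ be the eigenvalues of $C_{0,J}^{-1}C_{1,J}$. On $[0,1)$ the function
$$\log\det C_{u,J}=\log\det C_{0,J}+\sum_i\log\{1+u(\gamma_i-1)\}$$
is concave, and its derivative at zero is $\sum_i\gamma_i-|J|\le0$. Thus every principal minor is nonincreasing, and Proposition 5 applies. ∎

Pairs $(0,\tau)$ give limits on the values of the process. For these alone it would be enough that $Z$ has the variances of $B$ and larger covariances, by Royen (2015, Theorem 4). For differences it is not enough.

**Example 8.** Give $(Z(1),Z(2),Z(3))$ the Brownian covariance, except that $E\,Z(1)Z(2)=1+\delta$ for a small $\delta>0$. Then $Z(2)$ and $Z(3)-Z(1)$ still have variance $2$, but their covariance falls from $1$ to $1-\delta$. Their joint density at the origin is therefore smaller than for $B$. The inequality of Theorem 7 is reversed for $\mathcal P=\{(0,2),(1,3)\}$ and a small constant $b$.

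## 4 Simultaneous limits for the CV-plot

Let $\mathcal P$ be a nonempty compact subset of $(\{0\}\cup[1,\kappa])\times[1,\kappa]$, and let $b$ be positive and continuous on $\mathcal P$. For a function $y$ on $[1,\kappa]$, set $y(0)=0$ and
$$\mathcal D(y)=\sup_{(\tau,\tau')\in\mathcal P}\frac{|y(\tau')-y(\tau)|}{b(\tau,\tau')}.$$

**Theorem 9.** *Assume (A1)–(A4), and let $z>0$.*

*(a) If $0\le\xi<1/4$, then*
$$\lim_n\Pr\{\mathcal D(Y_n)\le z\sqrt{\hat v}\}\ge\Pr\{\mathcal D(B)\le z\},\tag{11}$$
*with equality for independent data with $\xi=0$.*

*(b) If $\xi<0$, the data are independent, and $\mathcal P$ is any single pair with $1\le\tau<\tau'$, then the opposite strict inequality holds.*

**Proof.** In both cases $v>0$, and Theorem 2 shows that $\mathcal D(Y_n)/\sqrt{\hat v}$ converges in law to $\mathcal D(Y/\sqrt v)$. The distribution function of a continuous seminorm of a continuous centred Gaussian process is positive and log-concave on $(0,\infty)$, hence continuous there. So the limit in (11) equals $\Pr\{\mathcal D(Y/\sqrt v)\le z\}$.

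For (a), Proposition 3 allows us to apply Theorem 7 to $Y/\sqrt v$ on a countable dense subset of $\mathcal P$. For independent data with $\xi=0$, $Y$ is itself a Brownian motion.

For (b), $K=K_0$ and $s=(\tau'/\tau)^\xi$ lies in $(0,1)$. Convexity gives $g(s)\le sg(1)<g(1)=v$. Hence
$$v^{-1}\operatorname{Var}\{Y(\tau')-Y(\tau)\}=\tau+\tau'-2\tau\,g(s)/g(1)>\tau'-\tau.\qquad∎$$

Thus the Brownian critical point is the smallest one that is valid for all the series in (a). The dependence enters only through $\hat v$, which is computed at the lowest threshold, where the data are most plentiful.

### 4.1 Explicit critical points

Write $cv_j=cv(X_{(n-j)})$. Testing requires the bias to be negligible:
$$\sqrt k\sup_{t\ge Q(2p)}|CV(t)-c_\xi|\to0,\tag{12}$$
where $t$ stays below the right endpoint of $F$. This holds, for instance, when the tail is exactly generalized Pareto beyond some point.

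**Corollary 10.** *Assume (A1)–(A4) with $0\le\xi<1/4$.*

*(a) Let $j_0$ be a fixed positive multiple of $k$. The band*
$$|cv_j-CV(X_{(n-j)})|\le1.36\sqrt{\hat v}\,\Big(\frac1{\sqrt{j_0}}+\frac{\sqrt{j_0}}j\Big),\qquad k/\kappa\le j\le k,$$
*has asymptotic simultaneous coverage at least 95%.*

*(b) Under (12), the test that rejects a constant residual CV when*
$$\max_{k/\kappa\le j\le k}cv_j-\min_{k/\kappa\le j\le k}cv_j>2.50\sqrt{\hat v(\kappa-1)/k}$$
*has asymptotic size at most 5%.*

**Proof.** For (a), take $b(0,\tau)=a+\tau/a$ with $a=\sqrt{k/j_0}$. By Doob (1949), $|B(\tau)|\le z(a+\tau/a)$ holds for all $\tau\ge0$ with probability $\sum_{i\in\mathbb Z}(-1)^ie^{-2i^2z^2}$. This exceeds $0.95$ at $z=1.36$.

For (b), take $\mathcal P=[1,\kappa]^2$ and $b=\sqrt{\kappa-1}$, and use (12) to remove the centring. By Feller (1951), the range of $B$ on $[0,1]$ exceeds $z$ with probability $8\sum_{i\ge1}(-1)^{i-1}i\Pr\{B(1)>iz\}$. This is below $0.05$ at $z=2.50$. ∎

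Theorem 9 also applies to threshold selection. Consider a rule that descends a fixed finite grid of values of $\tau$, and continues while all pairs visited satisfy
$$\sqrt k\,|cv(t_n(\tau'))-cv(t_n(\tau))|\le\sqrt{\hat v}\,b(\tau,\tau').$$
Reaching a given grid point is an event defined by pairwise limits. Under (12) and the conditions of Theorem 9(a), its limiting probability is at least that for independent exponential data.

### 4.2 Heavier tails and the Hill plot

Suppose that $X_i>0$ has any positive extreme value index. Then $\log X_i$ has index zero, so Theorem 9(a) covers the CV-plot of the logarithms with no moment condition on $X_i$.

Let $e(t)=E\{\log(X_0/t)\mid X_0>t\}$, and let $\hat e(t)$ be its empirical version. The graph of $\hat e(t_n(\tau))$ is the Hill plot.

**Corollary 11.** *If $X_i>0$ has a positive extreme value index and $(\log X_i)$ satisfies (A1)–(A4), then (11) holds with $Y_n(\tau)$ replaced by $\sqrt k\{\hat e(t_n(\tau))/e(t_n(\tau))-1\}$ and $\hat v$ replaced by $\hat\sigma^2$. Equality holds for independent data.*

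**Proof.** Repeat the proof of Theorem 2 for $\log X_i$ with $\Phi(\mu,y)=\mu_1/\mu_0-y$, whose limiting value is $1$. Now $\psi(x)=-\log x-1$ on $(0,1)$, and again $K_0(\tau,\tau')=\tau\wedge\tau'$. The limit therefore has covariance (7), and the proof of Theorem 9(a) applies. ∎

### 4.3 A given polynomial tail

When a value $\xi>0$ is specified, one may prefer critical points computed from independent data with that same $\xi$. For one-sided bands these are also valid. Recall that $Y_0$ has covariance $K_0$.

**Proposition 12.** *If $0\le\xi<1/4$, then for every continuous function $b$,*
$$\Pr\{Y/\sqrt v\le b\text{ on }[1,\kappa]\}\ge\Pr\{Y_0/\sqrt{g(1)}\le b\text{ on }[1,\kappa]\}.$$

**Proof.** The correlation of $Y_0$ at $h=\log(\tau'/\tau)$ is $\rho(h)=e^{-|h|/2}g(e^{\xi|h|})/g(1)$. Put $\gamma_i=1/2-i\xi$ for $i=1,2$, and use
$$e^{-\gamma|h|}=\gamma\int_0^\infty(\pi u)^{-1/2}e^{-\gamma^2u-h^2/(4u)}\,du.$$
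This writes $\rho$ as a mixture of the functions $e^{-h^2/(4u)}$, with weight proportional to
$$u^{-1/2}\{\tfrac32(1-\xi)e^{-\gamma_2^2u}-e^{-\gamma_1^2u}\}>0.$$
Hence $\rho(h)=Ee^{-\Theta h^2}$ for a positive random variable $\Theta$. Since $\cosh\ge1$, and decreasing functions of $\Theta$ are nonnegatively correlated,
$$\rho(h+a)+\rho(h-a)\ge2Ee^{-\Theta h^2}e^{-\Theta a^2}\ge2\rho(h)\rho(a).$$
Inserting this in (5) with $a=-\log\lambda$ gives
$$K(\tau,\tau')\ge\sqrt{\tau\tau'}\,\rho(h)\int g(1)\lambda^{-1/2}\rho(\log\lambda)\,\nu(d\lambda)=\frac v{g(1)}K_0(\tau,\tau').$$
The two normalized processes have equal variances, so Slepian's inequality applies. ∎

We do not know whether the two-sided version of Proposition 12 holds for $\xi>0$.

## 5 Testing exponentiality with multiple thresholds

Applied to the $k$ largest observations, the statistic of Castillo, Daoudi and Lockhart is
$$T_m=k\sum_{i=0}^m2^{-i}\{cv(t_n(2^i))-1\}^2.$$
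For independent exponential data its limit is $|Z|^2$, where $Z\sim N(0,\Sigma_m)$ and $\Sigma_m=(2^{-|i-j|/2})$. Let $x_{m,\alpha}$ be the upper $\alpha$ point of this law.

If the sum is replaced by a maximum and divided by $\hat v$, Theorem 9 shows that, under (12), the critical point for independent data stays valid. For the sum itself this is false.

**Theorem 13.** *Let $m\ge1$. Consider the test that rejects when $T_m/\hat v>x_{m,\alpha}$, and the class of series satisfying (A1)–(A4) and (12) with $\xi=0$.*

*(a) For each such series with $\nu((0,1))>0$, the asymptotic size exceeds $\alpha$ for all sufficiently small $\alpha$.*

*(b) The supremum of the asymptotic size over the class is at least $\Pr\{\chi_1^2>x_{m,\alpha}/(m+1)\}$. It equals this value if $x_{m,\alpha}\ge1.54(m+1)$.*

**Proof.** By Theorem 2, $T_m/\hat v$ converges in law to $|Z|^2$ with $Z\sim N(0,R)$, where $R$ is the correlation matrix of $Y(1),Y(2),\dots,Y(2^m)$.

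In case (a), formula (7) shows that every off-diagonal entry of $R$ exceeds that of $\Sigma_m$. Evaluating both quadratic forms at the positive leading eigenvector of $\Sigma_m$ gives $\lambda_{\max}(R)>\lambda_{\max}(\Sigma_m)$. The claim follows because $x^{-1}\log\Pr\{|Z|^2>x\}\to-1/(2\lambda_{\max})$.

For (b), take Example 4 with $a_i$ proportional to $i^{-2}$. The sum $\sum_{j\ge1}\min(\tau/i^2,\tau'/j^2)$ differs by at most $\tau/i^2$ from the corresponding integral, which is $2\sqrt{\tau\tau'}/i$. Its terms with $j>L$ total at most $\tau'/L$. Hence, up to a factor that does not depend on $\tau,\tau'$, formula (8) equals
$$2\sqrt{\tau\tau'}\,\log L+O(1).$$
As $L\to\infty$, all entries of $R$ tend to one, and $|Z|^2$ converges in law to $(m+1)\chi_1^2$. This proves the lower bound.

Székely and Bakirov (2003) proved that a nonnegative quadratic form in centred Gaussian variables with mean one exceeds $x\ge1.54$ with probability at most $\Pr\{\chi_1^2>x\}$. Applying this to $|Z|^2/(m+1)$ gives the upper bound. ∎

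Table 1 evaluates the supremum at the simulated asymptotic critical points in Table 2 of the arXiv version of Castillo, Daoudi and Lockhart.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| Critical point, nominal 5% | 6.97 | 9.60 | 12.04 | 14.39 |
| Worst-case size | 0.062 | 0.074 | 0.083 | 0.090 |
| Critical point, nominal 1% | 11.62 | 15.98 | 19.69 | 22.88 |
| Worst-case size | 0.016 | 0.021 | 0.027 | 0.032 |

*Table 1: Worst-case asymptotic size of $T_m$ after correction of its variance.*

Under $\Sigma_m$, the variable $|Z|^2$ has mean $m+1$ and variance at most $6(m+1)$. Hence $x_{m,\alpha}/(m+1)\to1$ as $m\to\infty$. At every fixed nominal level, the lower bound in Theorem 13(b) therefore tends to $\Pr\{\chi_1^2>1\}\approx0.317$, while the maximum over the same thresholds keeps its level for every $m$.

## 6 Bibliography

1. Balkema, A. and de Haan, L. (1974). Residual life time at great age. *Ann. Probab.* 2, 792–804.
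2. Barthe, F. (2017). L'inégalité de corrélation gaussienne, d'après Thomas Royen. *Séminaire Bourbaki*.
3. Belzile, L. and Davison, A. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
4. Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.
5. Castillo, J. del, Daoudi, J. and Lockhart, R. (2014). Methods to distinguish between polynomial and exponential tails. *Scand. J. Statist.* 41, 382–393. arXiv:1112.0514.
6. Castillo, J. del and Padilla, M. (2016). Modelling extreme values by the residual coefficient of variation. *SORT* 40, 303–320.
7. de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.
8. Doob, J. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* 20, 393–403.
9. Drees, H. (2000). Weighted approximations of tail processes for β-mixing random variables. *Ann. Appl. Probab.* 10, 1274–1301.
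10. Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* 9, 617–657.
11. Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* 75, 149–172.
12. Drees, H. and Rootzén, H. (2010). Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* 38, 2145–2186.
13. Feller, W. (1951). The asymptotic distribution of the range of sums of independent random variables. *Ann. Math. Statist.* 22, 427–432.
14. Hsing, T. (1991). On tail index estimation using dependent data. *Ann. Statist.* 19, 1547–1569.
15. Kulik, R., Soulier, P. and Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. *Stochastic Process. Appl.* 129, 4209–4238.
16. Latała, R. and Matlak, D. (2017). Royen's proof of the Gaussian correlation inequality. In *Geometric Aspects of Functional Analysis*. Springer. arXiv:1512.08776.
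17. Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.
18. Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.
19. Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.
20. Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.
21. Royen, T. (2015). Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528.
22. Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.
23. Székely, G. and Bakirov, N. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.
24. van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
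25. Wadsworth, J. (2016). Exploiting structure of maximum likelihood estimators for extreme value threshold selection. *Technometrics* 58, 116–126.
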